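# HOW MUCH TEXT MUST THE PARAPHRASER READ? A LOWER BOUND FOR KNOCKOFF-BASED TRAINING DATA DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Knockoff-based training data detection (Hu et al., 2025) seeks false discovery rate (FDR) control by comparing texts with paraphrases, which it treats as exact knockoffs. A real paraphraser is learned from $M$ texts and is only approximate. We bound $M$ from below in terms of the effective training size $N$ of the audited model. Suppose that $k$ of $n$ candidates were used for training, that the paraphraser's swap log-odds exceed $\varepsilon$ with probability $O(1/n)$, and that the detector's FDR guarantee covers all knockoffs of a worse quality $\varepsilon'>\varepsilon$. Take any smooth model family with $o(N^2/\log^2 n)$ parameters and any training algorithm that is stable with respect to gradients. If $k=o(n^\kappa)$ with $0<\kappa\le1$ and

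$$\lim \frac MN<\frac{(\varepsilon'/\varepsilon)^2}{\kappa}-1,$$

then the worst-case power is asymptotically at most the FDR level. This holds for every way of learning the paraphraser, every score and any number of knockoff draws. The constant cannot be improved: above this threshold, in a high-dimensional Gaussian model with $k=n^{\kappa-o(1)}$, we recover the training candidates exactly. In that model the single-draw knockoff filter has its transition at order $N\log n$ instead.

## 1 INTRODUCTION

A list of texts allegedly used to train a large language model (LLM) is useful as evidence only if few of its entries are wrong. Hu et al. (2025) proposed the Knockoff Inference-based Training data Detector (KTD) to control this fraction without a labelled validation set. KTD paraphrases each candidate several times, compares the model's gradient norms on the original and the paraphrases, and applies the knockoff filter.

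Their analysis assumes that a text and its paraphrase can be swapped without changing their joint law. They attribute the FDR violations in their experiments to imperfect paraphrases, and they expect better knockoffs to improve the method. We ask how far this improvement can go when the paraphraser must itself be learned from data.

The obstacle comes from a special feature of their setting: the response variable is a fitted model of the covariate distribution. Consider the difference between the log-likelihood gradients of a text and its paraphrase. It determines how much training changes when one replaces the other, so it must be large for detection to work. It is also the derivative of their log-odds with respect to the unknown language. When it is large, a paraphraser with little data cannot get those odds right.

We turn this conflict into a threshold. Our contributions are the following.

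1. **A lower bound for any number of draws.** For smooth families and gradient-stable training, a detector that tolerates approximate knockoffs has trivial worst-case power below the threshold in the abstract (Theorem 1). In particular, $M=o(N)$ is insufficient when $k=o(n)$, and $M\le N$ is insufficient when $k=o(\sqrt n)$.
2. **A matching construction.** In a Gaussian model of dimension $d\gg N\log n$, a small-step paraphraser and a filter that averages bounded votes achieve exact recovery above the same threshold (Theorem 2).
3. **The value of repeated draws.** With one draw, the knockoff filter fails for every statistic if $M=o(N\log n)$, under the same smoothness and stability assumptions. It succeeds in the Gaussian model if $M\gg N\log n$ (Theorem 3). Repeated draws therefore save a factor of order $\log n$ in data there.

## 2 RELATED WORK

### 2.1 Training Data Detection

Zhang et al. (2025) argue that membership inference gives no proof of training unless its null distribution can be sampled. Liu et al. (2026) observe that KTD can exceed its nominal FDR, and calibrate on known non-members instead.

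The closest lower bounds concern reference samples for tracing attacks on means (Sankararaman et al., 2009; Dwork et al., 2015). Haghifam et al. (2025) show that attacking a Gaussian mean requires $\Omega(N)$ reference samples when the covariance is unknown, and more when the mean is noisy. For known covariance their bound is $\Omega(N^2/d)$, which is $o(N)$ once $d\gg N$. Their bounds cover all attacks in these Gaussian problems. Ours covers the attacks whose guarantee rests on knockoffs. For this class it is linear in $N$ in every smooth family, including the known-covariance one, and its constant is sharp.

### 2.2 Knockoffs

The knockoff filter is due to Barber & Candès (2015) and Candès et al. (2018). Barber et al. (2020) bound its FDR under approximate knockoffs through the log-odds of a swap, and prove a converse. We use their quality measure and their leave-one-out argument. Their results take the knockoff generator as given, whereas we bound what any generator learned from $M$ samples can achieve. Huang & Janson (2020) avoid estimation error by conditioning on sufficient statistics. Li & Fithian (2021) bound the power of all fixed-X knockoff methods in terms of the design matrix. Ren & Barber (2024) combine independent draws through the e-BH procedure of Wang & Ramdas (2022), and our lower bound covers their method.

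## 3 BACKGROUND

**Notation.** We write $[n]=\{1,\dots,n\}$, $a\vee b=\max(a,b)$ and $a^\pm=(\pm a)\vee0$. The standard normal density is $\phi$. The Rényi divergence of order $\alpha$ is $D_\alpha$. Limits are taken as $n\to\infty$, and $M,N,d,k,m$ and the model family may depend on $n$. The constants $q\in(0,1)$, $\kappa\in(0,1]$, $0<\varepsilon<\varepsilon'$ and $0<\eta<\eta'$ are fixed.

**Problem Definition.** Texts lie in a standard Borel space and are drawn independently from a language $P_\mu$, with $\mu\in\mathbb R^d$ unknown. The candidates are $\mathbf X=(X_1,\dots,X_n)$. A fixed set $\mathcal D_{\rm train}\subset[n]$ of size $k\ge1$ indexes those used for training, and $\mathcal D_{\rm non}$ is its complement.

The auditor has a corpus $\mathcal C$ consisting of $M$ further texts and a random seed. From $\mathcal C$, by any method, it builds a *paraphraser*, which is a Markov kernel $K$. A draw $\tilde{\mathbf X}$ consists of conditionally independent texts $\tilde X_j\sim K(X_j,\cdot)$.

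The audited model $\theta$ is computed from the training candidates, other independent texts and independent randomness. It may also use any part of $\mathcal C$. A *detector* is any randomized map from $(\mathbf X,\theta,\mathcal C)$ to a set $\hat{\mathcal S}\subset[n]$. It knows $K$, so it may take any number $m$ of draws. We set

$$\mathrm{Power}=\mathbb E\frac{|\hat{\mathcal S}\cap\mathcal D_{\rm train}|}{k},\qquad \mathrm{FDR}=\mathbb E\frac{|\hat{\mathcal S}\cap\mathcal D_{\rm non}|}{|\hat{\mathcal S}|\vee1}.$$

**The Knockoff Filter.** Let $\mathrm{swap}_j$ exchange $X_j$ and $\tilde X_j$. A *knockoff statistic* is a function $\mathbf W$ of $(\mathbf X,\tilde{\mathbf X},\theta,\mathcal C)$ such that $\mathrm{swap}_j$ negates $W_j$ and fixes the other coordinates. The filter at level $q_0\in(0,1)$ selects $\{j:W_j\ge\tau\}$. Here $\tau$ is the smallest nonzero $t\in\{|W_1|,\dots,|W_n|\}$ with

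$$1+|\{j:W_j\le-t\}|\le q_0\,|\{j:W_j\ge t\}|,\tag{1}$$

and $\tau=\infty$ if there is none.

## 4 METHODOLOGY

We first define the quality of a learned paraphraser and the detectors that rely on it. We then state the threshold. All proofs are in the Appendix.

### 4.1 Detection with Learned Knockoffs

#### 4.1.1 Knockoff Quality

Let $J_\mu(dx,dy)=P_\mu(dx)K(x,dy)$, and let $J_\mu^\top$ be the law of the swapped pair. The *swap log-odds* $\ell_\mu(x,y)\in[-\infty,\infty]$ is the log ratio of their densities. It is antisymmetric, and it vanishes for exact knockoffs.

**Definition 1.** *The paraphraser is $(\varepsilon,\eta)$-accurate for $P_\mu$ if $J_\mu(|\ell_\mu|>\varepsilon)\le\eta/n$.*

For a fixed $\mathcal C$ and any joint law of $(\mathbf X,\theta)$, define the *defect* of candidate $j$ by

$$\delta_j(\varepsilon')=\sup_{0\le f\le1}\mathbb E\big[f-e^{\varepsilon'}f\circ\mathrm{swap}_j\big],\tag{2}$$

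where $f$ ranges over functions of $(\mathbf X,\tilde{\mathbf X},\theta)$. In our model, an $(\varepsilon,\eta)$-accurate paraphraser gives $\delta_j(\varepsilon')\le\eta/n$ for every $j\in\mathcal D_{\rm non}$, because the $j$-th pair is independent of $\theta$ and of the other pairs.

**Definition 2.** *A detector is $(\varepsilon',\eta')$-robust at level $q$ if, for each fixed $\mathcal C$, it has $\mathrm{FDR}\le q$ for every joint law of $(\mathbf X,\theta)$ and every set $\mathcal D_{\rm non}$ such that*

$$X_j\perp\theta\mid\mathbf X_{-j}\ \text{ for all }j\in\mathcal D_{\rm non},\qquad\sum_{j\in\mathcal D_{\rm non}}\delta_j(\varepsilon')\le\eta'.$$

Setting $\varepsilon'=\eta'=0$ would give the usual model-X guarantee. As in that guarantee, the texts may be dependent and the model is arbitrary. The next proposition, which follows Barber et al. (2020), shows that the standard procedures are robust and that accuracy of this kind is needed.

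**Proposition 1.**

*(a) For every knockoff statistic, the filter at level $q_0=q/(e^{\varepsilon'}+\eta')$ is $(\varepsilon',\eta')$-robust at level $q$. So is the derandomized procedure of Ren & Barber (2024) with e-BH level $q_0$, for every $m$.*

*(b) If $\varepsilon>\log(1/q_0)$ and $nJ_\mu(|\ell_\mu|>\varepsilon)\to\infty$, then for some knockoff statistic the filter at level $q_0$ has $\mathrm{FDR}\to1$ on a list with no training texts.*

#### 4.1.2 Combining Multiple Draws

KTD uses $W_j^{\rm KTD}=Z_j-\frac1m\sum_i\tilde Z_j^{(i)}$, the score of the original minus the mean score of its paraphrases. We cannot use this statistic for our construction, because the symmetry asserted in Lemma 1 of Hu et al. (2025) fails for $m\ge2$. Take independent texts as exact knockoffs, with Bernoulli($p$) scores. Then $W_j^{\rm KTD}$ equals $1$ with probability $p(1-p)^m$ and $-1$ with probability $(1-p)p^m$. For fixed $m$ and small $p$, condition (1) holds at $t=1$ with probability tending to one, even with no training texts.

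We average bounded votes instead. Fix a knockoff statistic, a number $t>0$ and $\Gamma>e^{\varepsilon'}$, and put

$$U_j=\mathbf 1\{W_j>t\}-\Gamma\,\mathbf 1\{W_j<-t\},\qquad \gamma=\frac{\log\Gamma-\varepsilon'}{1+\Gamma},\qquad L=\eta'+\frac1\gamma.$$

Let $\bar U_j$ be the average of $U_j$ over $m$ draws. The *vote filter* returns the largest set $\hat{\mathcal S}$ such that

$$\bar U_j\ge\frac{2\big(L+\sum_{l\in[n]}\bar U_l^-\big)}{q\,|\hat{\mathcal S}|}\qquad\text{for all }j\in\hat{\mathcal S}.\tag{3}$$

A largest set exists because sets with this property are closed under unions.

**Proposition 2.** *For every $n$ and $m$, the vote filter is $(\varepsilon',\eta')$-robust at level $q$.*

### 4.2 The Threshold for the Corpus Size

**Assumption 1 (smooth family).** *The densities $p_\mu(x)$ are positive and twice continuously differentiable in $\mu$, with $\|\nabla^2_\mu\log p_\mu(x)\|_{\rm op}\le1$ for all $x$ and $\mu$. The true parameter satisfies $\|\mu\|\le R$, where $R\ge1$ and $d/N\ll R^2\ll N/\log^2n$.*

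The Hessian bound fixes the scale of the parameter. The radius $R$ need only be large compared with $\sqrt{d/N}$, so the lower bound is local around an arbitrary base model $\mu=0$. Write

$$g(x)=\nabla_\mu\log p_\mu(x)\big|_{\mu=0},\qquad s(x,y)=\|g(x)-g(y)\|.$$

**Assumption 2 (gradient-stable training).** *Fix $\|\mu\|\le R$, $j\in\mathcal D_{\rm train}$, $\mathcal C$ and $\mathbf X_{-j}$. Let $Q_x$ be the law of $\theta$ when $X_j=x$. For all $x,y$ and $\alpha>1$,*

$$D_\alpha(Q_x\|Q_y)\le\frac{\alpha\,\sigma(x,y)^2}{2},\qquad \sigma(x,y)=\frac{s(x,y)+2R}{\sqrt N}.$$

**Remark 1.** Assumption 2 defines the effective training size $N$, and Section 5 gives examples. It has the form of concentrated differential privacy (Bun & Steinke, 2016), but it does not make the model private. Unrelated texts can have $s^2\asymp d\gg N$.

The main step shows that training texts inherit small defects from the accuracy of the paraphraser. Let $\mathrm{Acc}$ be the event that $K$ is $(\varepsilon,\eta)$-accurate for $P_\mu$. Let $G=\mathrm{Acc}\cap\{\|\mu\|\le R\}$, and compute defects conditionally on $(\mu,\mathcal C)$.

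**Lemma 1.** *Under Assumptions 1 and 2, there is a Gaussian prior with $\mathbb P(\|\mu\|\le R)\to1$ under which the following hold for every method of learning $K$, uniformly in $j\in\mathcal D_{\rm train}$.*

*(a) If $M/N\to\lambda$ and $\kappa(1+\lambda)<(\varepsilon'/\varepsilon)^2$, then $\mathbb E[\mathbf 1_G\,\delta_j(\varepsilon')]=O(n^{-\kappa})$.*

*(b) If $M=o(N\log n)$, then $\mathbb E[\mathbf 1_G\,\delta_j(\varepsilon')]\to0$.*

**Theorem 1 (any number of draws).** *Let Assumptions 1 and 2 hold, with $k=o(n^\kappa)$, $M/N\to\lambda$ and*

$$\kappa(1+\lambda)<(\varepsilon'/\varepsilon)^2.$$

*For every method of learning $K$ and every detector that is $(\varepsilon',\eta')$-robust at level $q$,*

$$\limsup_{n\to\infty}\ \inf_{\|\mu\|\le R}\ \mathbb P_\mu\big(\mathrm{Acc},\ \hat{\mathcal S}\ne\emptyset\big)\le q.$$

*In particular, if $\inf_{\|\mu\|\le R}\mathbb P_\mu(\mathrm{Acc})\to1$, then the worst-case power is at most $q+o(1)$.*

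For the converse we use the following *Gaussian model*. The language is $P_\mu=\mathcal N(\mu,I_d)$. The model $\theta$ is the mean of the $k$ training candidates and $N$ further texts outside the corpus. We require $k=o(N)$ and $d\gg N\log n$. If also $d\ll N^2/\log^2n$, then both assumptions hold for a suitable $R$.

**Theorem 2 (sharpness).** *In the Gaussian model, let $k\ge n^{\kappa-o(1)}$, $M/N\to\lambda<\infty$ and*

$$\kappa(1+\lambda)>(\varepsilon'/\varepsilon)^2.$$

*There are a learned paraphraser and a vote filter, $(\varepsilon',\eta')$-robust at level $q$, such that for any $m\ge k$,*

$$\inf_\mu\ \mathbb P_\mu\big(\mathrm{Acc},\ \hat{\mathcal S}=\mathcal D_{\rm train}\big)\to1.$$

For one draw we measure success by $\Psi=|\hat{\mathcal S}\cap\mathcal D_{\rm train}|/(|\hat{\mathcal S}|\vee k)$, the smaller of precision and recall. We have $\mathbb E\Psi\to1$ exactly when $\mathrm{Power}\to1$ and $\mathrm{FDR}\to0$, which is the optimality sought by Hu et al. (2025).

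**Theorem 3 (one draw).** *Consider the knockoff filter at a fixed level $q_0$ with $q_0e^\varepsilon<1$.*

*(a) Under Assumptions 1 and 2, if $M=o(N\log n)$, then for every method of learning $K$ and every knockoff statistic,*

$$\limsup_{n\to\infty}\ \inf_{\|\mu\|\le R}\mathbb E_\mu[\mathbf 1_{\rm Acc}\Psi]\le q_0e^\varepsilon.$$

*(b) In the Gaussian model, if $M\gg N\log n$ and $k\to\infty$, then some learned paraphraser and knockoff statistic give $\inf_\mu\mathbb E_\mu[\mathbf 1_{\rm Acc}\Psi]\to1$.*

**Remark 2.** The proof of Theorem 1 uses robustness only for a constant $\theta$, that is, a model that saw none of the candidates. In the Gaussian model with $dk^2=o(N^2)$, it needs robustness only for independent, not necessarily identically distributed, texts (Appendix A.5).

## 5 EXAMPLES

**Gaussian Likelihood Training.** For $P_\mu=\mathcal N(\mu,I_d)$ the Hessian is $-I$ and $g(x)=x$. Suppose the training set contains $N$ texts outside the list and the corpus. Given $\mathcal C$ and $\mathbf X$, the sum of the training texts is Gaussian with covariance $NI$. Replacing $x$ by $y$ therefore gives divergence $\alpha\|x-y\|^2/(2N)$. By data processing, Assumption 2 holds for every algorithm that uses only this sum. Examples are maximum likelihood, penalized likelihood and full-batch gradient methods, all without added noise.

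**Noisy Gradient Descent.** Take any family satisfying Assumption 1, whether or not its loss is convex. One example, after rescaling, is an autoregressive softmax model with fixed bounded features and bounded text length. Run $T$ gradient steps projected onto $\{\|\theta\|\le R\}$, adding $\mathcal N(0,TN\,I)$ noise to the summed gradient. On this ball the gradients of $x$ and $y$ differ by at most $s(x,y)+2R$. Each step contributes at most $\alpha\sigma^2/(2T)$, and these bounds add under adaptive composition (Bun & Steinke, 2016). So Assumption 2 holds. The time-averaged noise has covariance $NI$, like the sampling noise in the first example.

**Values of the Threshold.** Suppose about $\sqrt n$ candidates are training texts. As $\varepsilon'/\varepsilon\downarrow1$, the threshold tends to $M=N$. For $\varepsilon'=2\varepsilon$ it is $M=7N$. It does not depend on $q$, $\eta$ or $\eta'$, nor on $d$ within the permitted range. The paraphraser of Theorem 2 has $M\ll d$, so it succeeds with too little data to estimate the language in total variation.

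## 6 CONCLUSION

For smooth families and gradient-stable training, robust knockoff detection of $o(n)$ training candidates needs a paraphraser corpus proportional to the effective training size of the audited model. No score and no number of draws removes this requirement. In the Gaussian model we found the exact constant, and showed that repeated draws reduce the requirement from order $N\log n$ to order $N$.

## 7 LIMITATIONS

The results are asymptotic, with fixed accuracy constants, and we report no experiments. Theorem 1 requires $k=o(n)$ and leaves the case of equality open. Sharpness is proved only in the Gaussian model. A global Hessian bound is an idealization for transformers, and we do not establish Assumption 2 for their noiseless training. The bound is also mild when $N$ is small, as it may be after fine-tuning on a small dataset. Finally, it concerns guarantees that rest on the knockoff property of a fixed paraphraser. It does not restrict methods that calibrate on certified non-members or that trust a parametric form for the language.

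## A APPENDIX

### A.1 The Proof of Proposition 1

(a) Put $b_j=\mathbf 1\{W_j\ge\tau\}/(1+|\{l:W_l\le-\tau\}|)\in[0,1]$. We first recall the leave-one-out argument of Barber et al. (2020) for

$$\sum_{j\in[n]}b_j\circ\mathrm{swap}_j\le1.\tag{4}$$

Let $I$ index the positive terms, and let $\tau_j$ be the threshold after swapping $j$. Then $W_j\le-\tau_j$ for $j\in I$. If $j,l\in I$ and $\tau_j\le\tau_l$, both $W_j$ and $W_l$ are at most $-\tau_j$. Swapping either one gives the same counts in (1) at $t=\tau_j$, so $\tau_l\le\tau_j$. All these thresholds therefore agree. Each positive term has denominator at least $|I|$, which proves (4).

By (2) and (4), $\mathbb E\sum_{j\in\mathcal D_{\rm non}}b_j\le e^{\varepsilon'}+\eta'$. By (1),

$$\frac{\mathbf 1\{j\in\hat{\mathcal S}\}}{|\hat{\mathcal S}|\vee1}\le q_0b_j,\tag{5}$$

so $\mathrm{FDR}\le q$. The derandomized procedure applies e-BH to the averages of $nb_j$ over draws. It satisfies (5) with $b_j$ replaced by its average, so the same bound holds.

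(b) Take $W_j=\mathbf 1\{\ell_j>\varepsilon\}-\mathbf 1\{\ell_j<-\varepsilon\}$, where $\ell_j=\ell_\mu(X_j,\tilde X_j)$. Let $p=J_\mu(|\ell_\mu|>\varepsilon)$. Since $J_\mu(\ell_\mu<-\varepsilon)\le e^{-\varepsilon}J_\mu(\ell_\mu>\varepsilon)$, the sum $\sum_j(q_0\mathbf 1\{W_j=1\}-\mathbf 1\{W_j=-1\})$ has mean at least $(q_0-e^{-\varepsilon})np/2$. Its variance is at most $np$. By Chebyshev's inequality, (1) holds at $t=1$ with probability tending to one. ∎

### A.2 The Proof of Proposition 2

The argument is in the style of Stein's method of exchangeable pairs (Chatterjee, 2007). For one draw, let $T=\sum_{j\in\mathcal D_{\rm non}}U_j$ and $\psi(z)=\min(1,e^{\gamma z})$. For $j\in\mathcal D_{\rm non}$, take $f=\mathbf 1\{W_j>t\}\psi(T)$. Then

$$e^{\varepsilon'}f\circ\mathrm{swap}_j=e^{\varepsilon'}\mathbf 1\{W_j<-t\}\,\psi(T+1+\Gamma)\le\Gamma\,\mathbf 1\{W_j<-t\}\,\psi(T).$$

Hence $\mathbb E[U_j\psi(T)]\le\delta_j(\varepsilon')$, and summing gives $\mathbb E[T\psi(T)]\le\eta'$. Since $z\psi(z)\ge z^+-1/\gamma$, we get $\mathbb ET^+\le L$. By convexity, the average $\bar T$ over draws also has $\mathbb E\bar T^+\le L$.

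Put $B=\sum_l\bar U_l^-$. By (3),

$$\frac{|\hat{\mathcal S}\cap\mathcal D_{\rm non}|}{|\hat{\mathcal S}|\vee1}\le\frac q2\cdot\frac{\sum_{j\in\mathcal D_{\rm non}}\bar U_j^+}{L+B}\le\frac q2\cdot\frac{\bar T^++B}{L+B}\le\frac q2\Big(\frac{\bar T^+}{L}+1\Big).$$

Taking expectations gives $\mathrm{FDR}\le q$. ∎

### A.3 Three Auxiliary Lemmas

Given $\mathcal C$, the kernel $K$ does not depend on $\mu$. We may therefore use the versions

$$\ell_\mu(x,y)=\ell_0(x,y)+\log\frac{p_\mu(x)}{p_0(x)}-\log\frac{p_\mu(y)}{p_0(y)}.\tag{6}$$

The first lemma extends accuracy to nearby languages.

**Lemma 2.** *Fix $\zeta>0$ and a sequence $r_n=o(1/\sqrt{\log n})$. Put $\eta_1=1+e^\zeta(\eta+e^\varepsilon)$. For large $n$, if $K$ is $(\varepsilon,\eta)$-accurate for $P_\mu$ and $\|\mu'-\mu\|\le r_n$, then $K$ is $(\varepsilon+2\zeta,\eta_1)$-accurate for $P_{\mu'}$.*

*Proof.* By Assumption 1, $\log(p_{\mu+w}/p_\mu)$ is within $\|w\|^2/2$ of $\langle w,\nabla\log p_\mu\rangle$. Since $p_{\mu+w}$ integrates to one, $\mathbb E_\mu e^{\langle w,\nabla\log p_\mu\rangle}\le e^{\|w\|^2/2}$ for every $w$. For the set $B=\{x:|\log(p_{\mu'}(x)/p_\mu(x))|>\zeta\}$, Chernoff's bound then gives

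$$P_\mu(B)\le2\exp\Big(-\frac{(\zeta-r_n^2/2)^2}{2r_n^2}\Big)\le\frac1n.$$

By symmetry, $P_{\mu'}(B)\le1/n$. If $x,y\notin B$, then (6) gives $|\ell_{\mu'}|\le|\ell_\mu|+2\zeta$. Also $J_{\mu'}\le e^\zeta J_\mu$ on $\{x\notin B\}$. Hence

$$J_{\mu'}(|\ell_{\mu'}|>\varepsilon+2\zeta)\le\frac1n+e^\zeta\Big[\frac\eta n+J_\mu(|\ell_\mu|\le\varepsilon,\ y\in B)\Big].$$

The last probability is at most $e^\varepsilon J_\mu^\top(y\in B)=e^\varepsilon P_\mu(B)\le e^\varepsilon/n$. ∎

The second lemma is a one-dimensional tail comparison. It supplies the sharp constant.

**Lemma 3.** *Let $V$ have a positive $C^2$ density $p$ on $\mathbb R$ with $(\log p)''\ge-1$. For $t>0$, put $\beta=\mathbb P(t<|V|\le t+1)$.*

*(a) We have $\mathbb P(|V|\le t)\le2t\beta/\phi(t+1)$.*

*(b) Let $r>0$ and $b>b_1:=1\vee\sqrt{\kappa(1+r^2)}$. There is a constant $C$, depending only on $b,r,\kappa$, such that*

$$\mathbb E\Big[\mathbf 1\{|V|\le t\}\exp\Big(-\frac{(bt-|V|)^2}{2r^2}\Big)\Big]\le C\beta^\kappa.$$

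*Proof.* Fix $v\in[-t,t]$. Put $c=v+(\log p)'(v)$ and $\omega=p(v)/\phi(v-c)$. Taylor's theorem gives

$$p(w)\ge\omega\,\phi(w-c)\qquad\text{for all }w.$$

Integrating over $\mathbb R$ shows that $\omega\le1$. Now integrate over the component of $\{t<|w|\le t+1\}$ nearer to $c$.

- *Case 1: $|c|>t$.* On this component, $|w-c|\le|v-c|\vee1$. So $\phi(w-c)\ge e^{-1/2}\phi(v-c)$, and $p(v)\le2\beta$.
- *Case 2: $|c|\le t$.* Put $z=t-|c|\in[0,t]$. Then $\beta\ge\omega\,\phi(z+1)$.

In both cases $p(v)\le\beta/\phi(t+1)$, which proves (a).

For (b), put $F(v)=\exp(-(bt-|v|)^2/(2r^2))$ and $c_1=(b-b_1)^2/(2(1+r^2))$. In Case 1, $bt-|v|\ge(b-b_1)t$, so $p(v)F(v)\le2\beta^\kappa e^{-c_1t^2}$.

In Case 2, $bt-|c|\ge b_1z+(b-b_1)t$ because $b_1\ge1$. With the Cauchy–Schwarz inequality this gives

$$(v-c)^2+\frac{(bt-|v|)^2}{r^2}\ge\frac{(bt-|c|)^2}{1+r^2}\ge\kappa z^2+2c_1t^2.$$

Moreover,

$$\omega\le\omega^\kappa\le\Big(\frac{\beta}{\phi(z+1)}\Big)^\kappa\le5\beta^\kappa e^{\kappa z^2/2+t}.$$

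Since $p(v)=\omega\phi(v-c)$, both cases give $p(v)F(v)\le5\beta^\kappa e^{t-c_1t^2}$. Integrate over $[-t,t]$ and take $C=\sup_{t>0}10te^{t-c_1t^2}$. ∎

The third lemma reduces the problem to one dimension. Choose $M_0$ with $d/R^2\ll M_0\ll N$, and take the prior $\mu\sim\mathcal N(0,I/M_0)$. Then $\mathbb P(\|\mu\|>R)\le d/(M_0R^2)\to0$.

Given $(\mu,\mathcal C)$, draw $(X,\tilde X)\sim J_\mu$, and write $\ell,s,\sigma$ for the values at this pair. For a fixed $\zeta>0$, define

$$A=G\cap\{|\ell|\le\varepsilon\},$$

$$A'=\{K\text{ is }(\varepsilon+2\zeta,\eta_1)\text{-accurate for }P_\mu\}\cap\{|\ell|>\varepsilon+2\zeta\}.$$

Conditioning on $(\mu,\mathcal C)$ and using Definition 1 gives

$$\mathbb P(A')\le\eta_1/n.\tag{7}$$

When $s>0$, put $u=(g(X)-g(\tilde X))/s$. Let $\mathcal F$ be generated by $\mathcal C$, $X$, $\tilde X$ and the component of $\mu$ orthogonal to $u$. Given $\mathcal F$, the parameter $\mu$ ranges over a line.

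**Lemma 4.** *Fix $c_0>0$. Let $M'\ge M+M_0+1$ satisfy $\liminf M'/N>0$, and put $\sigma_0=s/\sqrt{M'}$ and $t=(\varepsilon+3\zeta)/\sigma_0$. For large $n$, whenever $s\ge c_0\sqrt{N/\log n}$ and $\mathbb P(A\mid\mathcal F)>0$, the line has an affine coordinate $V$ such that:*

1. *its conditional density $p$ is positive and $C^2$, with $(\log p)''\ge-1$;*
2. *on $A$ we have $|V|\le t$ and $|\ell|\le\sigma_0|V|+\zeta$;*
3. *$t<|V|\le t+1$ implies $A'$.*

*Proof.* Pick a point $\mu_*$ of the line at which $A$ holds. By (6), $\ell$ is finite along the line. By Assumption 1, its derivative in direction $u$ is within $2\|\mu\|$ of $s$. On the chord $\{\|\mu\|\le2R\}$ this derivative is $(1+o(1))s$, uniformly, because $R/s=O(R\sqrt{\log n/N})\to0$.

Thus $\ell$ vanishes at a point $\mu_\circ$ of the chord within distance $2\varepsilon/s$ of $\mu_*$. Define $V$ by $\mu=\mu_\circ+Vu/\sqrt{M'}$. On the chord,

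$$\ell=(1+o(1))\,\sigma_0V.\tag{8}$$

All points where $A$ holds lie on the chord, so (8) gives property 2.

Every point with $|V|\le t+1$ is within distance

$$\frac{3\varepsilon+3\zeta}{s}+\frac1{\sqrt{M'}}=O\Big(\sqrt{\frac{\log n}N}\Big)=o\Big(\frac1{\sqrt{\log n}}\Big)$$

of $\mu_*$. Such a point lies on the chord, and Lemma 2 applies to it. Together with (8), this gives property 3.

Finally, $\tilde X$ is independent of $\mu$ given $(\mathcal C,X)$. The posterior of $\mu$ given $(\mathcal C,X,\tilde X)$ is therefore proportional to the prior times $M+1$ likelihood factors. Its log-density has Hessian at least $-(M_0+M+1)I\succeq-M'I$. Restricting to the line gives property 1. ∎

### A.4 The Proof of Lemma 1

**Step 1: bounding the defect.** For $z\ge0$ and $0\le f\le1$, Assumption 2 implies

$$Q_xf\le e^zQ_yf+\exp\Big(\frac z2-\frac{z^2}{2\sigma^2}\Big).\tag{9}$$

If $z\le\sigma^2/2$, the last term is at least one. Otherwise, Markov's inequality with $\alpha=\frac12+z/\sigma^2$ gives

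$$Q_x\Big(\log\frac{dQ_x}{dQ_y}>z\Big)\le\exp\Big(-\frac{(z-\sigma^2/2)^2}{2\sigma^2}\Big),$$

and (9) follows.

Fix $j\in\mathcal D_{\rm train}$, and condition on $\mu$, $\mathcal C$ and all other pairs. The triple $(X_j,\tilde X_j,\theta)$ has law $J_\mu(dx,dy)Q_x(d\theta)$. Its swap has law $J_\mu^\top(dx,dy)Q_y(d\theta)$. On $\{|\ell_\mu|\le\varepsilon\}$, apply (9) with $z=\varepsilon'-\ell_\mu(x,y)$, and use $e^{-\ell_\mu}J_\mu=J_\mu^\top$. Elsewhere bound $f$ by one. Taking the supremum in (2) and then averaging over $(\mu,\mathcal C)$ on $G$ yields

$$\mathbb E[\mathbf 1_G\,\delta_j(\varepsilon')]\le\frac\eta n+e^{\varepsilon'}\,\mathbb EH,\qquad H=\mathbf 1_A\exp\Big(-\frac{(\varepsilon'-|\ell|)^2}{2\sigma^2}\Big).\tag{10}$$

**Step 2: part (a).** By hypothesis, we can choose $\lambda'>\lambda$, $r>\sqrt{\lambda'}$ and $\zeta>0$ such that

$$b:=\frac{\varepsilon'-\zeta}{\varepsilon+3\zeta}>1\vee\sqrt{\kappa(1+r^2)}.$$

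Take $M'=\lambda'N$, which exceeds $M+M_0+1$ for large $n$. Put $c_0=(\varepsilon'-\varepsilon)/3$.

If $s<c_0\sqrt{N/\log n}$, then $\sigma\le2c_0/\sqrt{\log n}$ for large $n$. Hence $H\le n^{-9/8}$.

Otherwise $\sigma=(1+o(1))s/\sqrt N\le r\sigma_0$. Lines with $\mathbb P(A\mid\mathcal F)=0$ contribute nothing, and Lemma 4 applies to the others. On $A$, property 2 gives $\varepsilon'-|\ell|\ge\sigma_0(bt-|V|)\ge0$. Therefore

$$H\le\mathbf 1\{|V|\le t\}\exp\Big(-\frac{(bt-|V|)^2}{2r^2}\Big).$$

Lemma 3(b) and property 3 give $\mathbb E[H\mid\mathcal F]\le C\,\mathbb P(A'\mid\mathcal F)^\kappa$. By Jensen's inequality and (7),

$$\mathbb EH\le n^{-9/8}+C(\eta_1/n)^\kappa.$$

With (10), this proves (a).

**Step 3: part (b).** Fix $c_0,\zeta>0$ and take $M'=M+N$. If $s<c_0\sqrt N$, then $\sigma\le2c_0$ for large $n$. If $s\ge c_0\sqrt N$, then Lemma 4 applies with $t=o(\sqrt{\log n})$ uniformly. Lemma 3(a) and (7) give

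$$\mathbb P(A,\ s\ge c_0\sqrt N)\le n^{o(1)}\,\mathbb P(A')\to0.$$

Hence $\limsup\mathbb EH\le\exp(-(\varepsilon'-\varepsilon)^2/(8c_0^2))$. Let $c_0\downarrow0$ and use (10). ∎

### A.5 The Proof of Theorem 1

Draw $\mu$ from the prior of Lemma 1. Let $\delta_j^\theta$ be the defect at $\varepsilon'$ computed conditionally on $(\mu,\mathcal C,\theta)$. A swap leaves $\theta$ unchanged, so the supremum in (2) can be taken separately for each $\theta$. Thus

$$\mathbb E[\delta_j^\theta\mid\mu,\mathcal C]=\delta_j(\varepsilon').$$

For $j\in\mathcal D_{\rm non}$, the $j$-th pair still has law $J_\mu$ and is independent of the others. So $\delta_j^\theta\le\eta/n$ on $G$. For the training candidates, Lemma 1(a) and Markov's inequality give

$$\mathbb P\Big(G,\ \sum_{j\in\mathcal D_{\rm train}}\delta_j^\theta>\eta'-\eta\Big)=O(k\,n^{-\kappa})=o(1).$$

Fix $(\mu,\mathcal C,\theta)$ in $G$ and outside this exceptional event. Consider a second experiment with the same $\mathcal C$. Its model is the constant $\theta$, and its texts are drawn from the conditional law of $\mathbf X$ given $(\mu,\mathcal C,\theta)$. No candidate influences the model in this experiment, and the total defect is at most $\eta'$. Definition 2 with $\mathcal D_{\rm non}=[n]$ shows that the detector selects anything with probability at most $q$.

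The detector's input in the second experiment has the same law as its input in the first, given $(\mu,\mathcal C,\theta)$. Hence $\mathbb P(G,\hat{\mathcal S}\ne\emptyset)\le q+o(1)$. Since $\mathbb P(\|\mu\|\le R)\to1$, the bound on the infimum follows. The statement about power follows from $\mathrm{Power}\le\mathbb P_\mu(\hat{\mathcal S}\ne\emptyset)$. ∎

*Proof of the last claim in Remark 2.* In the second experiment, replace the law of $\mathbf X$ by the product of its marginals. Each new defect is the supremum in (2) over functions of the $j$-th pair alone, so no defect increases. In the Gaussian model, the training candidates have conditional covariance $(I_k-\mathbf 1\mathbf 1^\top/(N+k))\otimes I_d$. The Kullback–Leibler divergence from their law to the product of its marginals is

$$\frac d2\Big[k\log\Big(1-\frac1{N+k}\Big)-\log\Big(1-\frac k{N+k}\Big)\Big]=O\Big(\frac{dk^2}{N^2}\Big).$$

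By Pinsker's inequality, the replacement changes the probability of a selection by $o(1)$. ∎

### A.6 The Proof of Theorem 2

Steps 1 and 2 need only $\liminf M/N>0$ and $M\le d$, and we reuse them for Theorem 3. The construction is translation equivariant, so all estimates are uniform in $\mu$.

**Step 1: the paraphraser.** Let $\hat\mu$ be the corpus mean. Choose two disjoint blocks, I and II, of $D=\lfloor d/2\rfloor$ coordinates each. Fix $\varepsilon_0\in(0,\varepsilon)$ and put

$$h=\frac{\varepsilon_0^2M}{4D\log n}\to0.$$

The paraphraser changes only block II:

$$\tilde X_{\rm II}=\hat\mu_{\rm II}+(1-h)(X_{\rm II}-\hat\mu_{\rm II})+\sqrt{2h-h^2}\,\xi,\qquad\xi\sim\mathcal N(0,I_D).$$

This kernel is reversible for $P_{\hat\mu}$, so $\ell_\mu(x,y)=\langle\mu-\hat\mu,x-y\rangle$. Put $e=(\mu-\hat\mu)_{\rm II}$. Given $\mathcal C$, we have $(X-\tilde X)_{\rm II}\sim\mathcal N(he,2hI)$, and hence

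$$\ell_\mu\sim\mathcal N\big(h\|e\|^2,\ 2h\|e\|^2\big).$$

Since $\|e\|^2=(1+o_P(1))D/M$, the variance is $(1+o_P(1))\varepsilon_0^2/(2\log n)$. Thus $J_\mu(|\ell_\mu|>\varepsilon)\le n^{-\varepsilon^2/\varepsilon_0^2+o_P(1)}$, and $\mathbb P(\mathrm{Acc})\to1$.

**Step 2: the statistic.** Put $v=\theta-\hat\mu$. Both $\|v_{\rm I}\|^2$ and $\|v_{\rm II}\|^2$ equal $(1+o_P(1))D(1/M+1/N)$, which has order $D/N\gg\log n$. Let $u_{\rm I},u_{\rm II}\in\mathbb R^d$ be the unit vectors along these two parts of $v$. Define

$$W_j=\mathbf 1\Big\{\Big\langle u_{\rm I},\frac{X_j+\tilde X_j}2-\theta\Big\rangle\ge-2\sqrt{\log n}\Big\}\cdot\frac{\langle u_{\rm II},X_j-\tilde X_j\rangle}{\sqrt{2h-h^2}}.$$

This is a knockoff statistic. Its indicator is an inner-product tracing test of the kind used by Dwork et al. (2015). The indicator is the same for every draw, because block I is unchanged.

For $j\in\mathcal D_{\rm train}$, the residual $X_j-\theta$ is a centered Gaussian with covariance at most $I$, independent of $(\theta,\hat\mu)$. By a union bound, with probability tending to one, its inner products with $u_{\rm I}$ and $u_{\rm II}$ have absolute value at most $2\sqrt{\log n}$ for all such $j$. These candidates all pass the test.

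For $j\in\mathcal D_{\rm non}$,

$$\langle u_{\rm I},X_j-\theta\rangle=\langle u_{\rm I},X_j-\mu\rangle-\frac{\|(\theta-\mu)_{\rm I}\|^2+\langle(\mu-\hat\mu)_{\rm I},(\theta-\mu)_{\rm I}\rangle}{\|v_{\rm I}\|}.$$

The first term is standard normal. The numerator of the second is $(1+o_P(1))D/N$, because its cross term is $O_P(\sqrt{D/(MN)})$. The fraction therefore has order $\sqrt{D/N}\gg\sqrt{\log n}$. With probability tending to one, these candidates all fail the test.

Condition on $(\mathbf X,\theta,\mathcal C)$ in these events. In every draw, $W_j=0$ for $j\in\mathcal D_{\rm non}$. For $j\in\mathcal D_{\rm train}$, the variables $W_j\sim\mathcal N(a_j,1)$ are independent across candidates and draws. Uniformly in $j$,

$$a_j=\sqrt{\frac h{2-h}}\Big(\|v_{\rm II}\|+\langle u_{\rm II},X_j-\theta\rangle\Big)=(1+o(1))\,\varepsilon_0\sqrt{\frac{1+M/N}{8\log n}}.\tag{11}$$

**Step 3: the votes.** By hypothesis, we can choose $\varepsilon_0<\varepsilon$, $\kappa_0<\kappa$ and $\Gamma$ with

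$$\varepsilon'<\log\Gamma<\varepsilon_0\sqrt{\kappa_0(1+\lambda)}.$$

Run the vote filter with $t=\sqrt{2\kappa_0\log n}$. It is robust by Proposition 2.

For $j\in\mathcal D_{\rm train}$, let $\pi_j$ and $\pi_j'$ be the conditional probabilities of $W_j>t$ and $W_j<-t$. Then $\pi_j\ge n^{-\kappa_0-o(1)}$, and comparing normal densities gives $\pi_j'\le e^{-2a_jt}\pi_j$. By (11), $2a_jt\to\varepsilon_0\sqrt{\kappa_0(1+\lambda)}$. So $\Gamma\pi_j'\le(1-3c)\pi_j$ for some constant $c>0$ and all large $n$.

Since $m\ge k$, we have $m\pi_j\ge n^{\kappa-\kappa_0-o(1)}$. By Bernstein's inequality and a union bound, with probability tending to one, both empirical frequencies are within $c\pi_j/\Gamma$ of their means for every training candidate. Then

$$\bar U_j\ge c\pi_j\gg1/k\quad(j\in\mathcal D_{\rm train}),\qquad \bar U_j=0\quad(j\in\mathcal D_{\rm non}).$$

In particular $\sum_l\bar U_l^-=0$, and the largest set satisfying (3) is $\mathcal D_{\rm train}$. ∎

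### A.7 The Proof of Theorem 3

(a) Put $f_j=k\,\mathbf 1\{j\in\hat{\mathcal S}\}/(|\hat{\mathcal S}|\vee k)\in[0,1]$, so that $\Psi=\frac1k\sum_{j\in\mathcal D_{\rm train}}f_j$. By (5), $f_j\le kq_0b_j$. By (4), $\sum_jf_j\circ\mathrm{swap}_j\le kq_0$. For any $\varepsilon'>\varepsilon$, definition (2) now gives

$$\mathbb E[\Psi\mid\mu,\mathcal C]\le q_0e^{\varepsilon'}+\frac1k\sum_{j\in\mathcal D_{\rm train}}\delta_j(\varepsilon').$$

By Lemma 1(b), $\limsup\mathbb E[\mathbf 1_G\Psi]\le q_0e^{\varepsilon'}$. Let $\varepsilon'\downarrow\varepsilon$ and use $\mathbb P(\|\mu\|\le R)\to1$.

(b) Keep only $\min(M,d)$ corpus texts, a number that is still $\gg N\log n$. Apply Steps 1 and 2 of Appendix A.6. With probability tending to one, the paraphraser is accurate and every non-training candidate has $W_j=0$. By (11), $\min_ja_j\to\infty$, so all but $o_P(k)$ training candidates have $W_j>0$. Since $k\to\infty$, condition (1) holds at the smallest nonzero $|W_j|$ with probability tending to one. The filter then selects exactly the candidates with $W_j>0$. Thus $\mathbf 1_{\rm Acc}\Psi\to1$ in probability, and hence in mean. ∎
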